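# Prediction from Corrupted Data: The Other Side of the MDL Regularization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Minimum Description Length (MDL) prediction selects a model whose score $\lambda K(\text{model})+L(\text{data}\mid\text{model})$ is within an additive slack of the minimum. Li, Mao, Teng and Yang showed that it learns every computable environment exactly when $\lambda\ge1$. We ask what happens when the data are also imperfect: *if a fixed computable rule predicts all but $m$ bits of a sequence, how large can the loss of approximate MDL be?*

The same threshold appears, pointing in the opposite direction. For $\lambda<1$, the cumulative squared loss is $O(m+1)$, whatever the horizon and the positions of the corrupted bits. For $\lambda=1$, it is linear in $m$ up to a factor $\log^3 m$. For $\lambda>1$ and a sufficiently large constant slack, a single corrupted bit can cause arbitrarily large loss. Thus $\lambda=1$ is the only weight that guarantees both learning and robustness at every slack.

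We also determine what is learned below the threshold. Worst-case error is proportional to the Bayes risk. The slack at which a suitable selector escapes overfitting altogether is $\lambda\log_2\log_2t$ at time $t$, up to an arbitrarily slowly growing additive term.

## 1 Introduction

MDL predicts with a model that gives a short two-part description of the past. Its sequential guarantees were first proved for exact minimization (Poland and Hutter, 2005). Li et al. (2026) extended them to additive optimization error and identified a threshold in the weight $\lambda$ on model complexity. When $\lambda\ge1$, every computable environment is learned. When $\lambda<1$, the selected model memorizes the data, and even a fair coin is not learned.

These results suggest that raising $\lambda$ is safe and lowering it is not. We test this on simple sequences in which a few bits have been changed. Such a sequence is still computable, so the existing guarantee applies. But $m$ changes among $T$ positions can raise its complexity by about $m\log T$, and the guarantee is exponential in complexity. A robust predictor should pay for the number of changes, regardless of where they occur.

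### 1.1 Our contributions

We study the following question:

*For which regularization weights is the loss of approximate MDL controlled by the number of corrupted bits?*

Let $\mathcal M_U$ be the class of computable (estimable) measures on $\{0,1\}^\infty$, and put

$$L_\lambda(\nu;x):=\lambda K(\nu)-\log\nu(x),\qquad \mathrm{OPT}_\lambda(x):=\min_{\nu\in\mathcal M_U}L_\lambda(\nu;x).$$

A model is *$C$-admissible at $x$* if its score is at most $\mathrm{OPT}_\lambda(x)+C$. A predictor $\rho$ is *valid with slack $C$* if, after each history $x$, its forecast $\rho(\cdot\mid x)$ is that of a $C$-admissible model. Exact MDL is the case $C=0$.

A *rule* is a total computable function $f:\{0,1\}^*\to\{0,1\}$. On an arbitrary sequence $x$, define

$$\mathrm{Loss}_T(\rho,x):=\sum_{t\le T}\big(\rho(1\mid x_{<t})-x_t\big)^2,\qquad M_T(f,x):=\#\{t\le T:f(x_{<t})\ne x_t\}.$$

**Summary of main results.**

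- *A reversed threshold.* For fixed $f$ and $C$, the loss is bounded by a function of $m=M_T(f,x)$ when $\lambda\le1$. This guarantee fails for every $\lambda>1$.
- *Tempered overfitting.* For $\lambda<1$ and a sufficiently large constant slack, all valid predictors learn a computable $\mu$ if and only if its total Bayes risk is finite. On every stationary source, computable or not, their error rate is at most a source-independent multiple of the Bayes error rate.
- *The slack needed to undo overfitting.* For $\lambda<1$, some valid predictor learns all of $\mathcal M_U$ if the slack $C_t$ satisfies $C_t-\lambda\log\log t\to\infty$. A constant below $\lambda\log\log t$, none learns the fair coin.

| Weight | Learns all of $\mathcal M_U$ (Li et al., 2026) | Worst-case loss under $m$ corruptions |
|---|---|---|
| $0<\lambda<1$ | No | $\Theta(m)$ (Theorem 3.1) |
| $\lambda=1$ | Yes | $\Omega(m)$ and $O(m\log^3m)$ (Theorem 3.2) |
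| $\lambda>1$ | Yes | Unbounded at $m=1$, for large enough constant slack (Theorem 3.3) |

All results hold for every universal reference machine.

### 1.2 Related work

The closest work is Li et al. (2026), whose framework and deterministic refinement lemma we use. Our lower bound on the required slack sharpens the zero-run argument in their Theorem A.1. Milovanov (2024) bounds the error of strongly regularized MDL along individual random sequences. Like the bound of Poland and Hutter (2005), his is exponential in the complexity of the source. For prediction by monotone complexity, Hutter (2006) bounds the off-sequence error by a constant times the cube of the sequence's complexity. Each of these bounds depends on where the corruptions occur.

A second line studies MDL in i.i.d. classification, following Grünwald and Langford (2007). Against a comparator with error $r$, Manoj and Srebro (2023) bound the limiting error of the shortest interpolating program by a quantity of order $r\log(1/r)$. Under independent label noise they obtain $2r(1-r)$. This overfitting is *tempered* in the sense of Mallinar et al. (2022). Zhu and Srebro (2025) show that, for worst-case priors, the ratio to $r$ is unbounded at every fixed $\lambda$, and that the guarantee improves as $\lambda$ grows. In our different setting, we obtain a bounded ratio without statistical assumptions, and larger $\lambda$ is worse.

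Our counting arguments are related to algorithmic statistics. Lemma 3.1 is a tree analogue of the principle that a string with many descriptions has a simpler one. Theorem 3.3 adapts the construction of strings with prescribed structure functions. Both ideas come from Vereshchagin and Vitányi (2004). Here they are needed with constant rather than logarithmic precision.

## 2 Preliminaries: prediction error and the universal class

Logarithms are binary, $\epsilon$ is the empty string, and $y\preceq z$ means that $y$ is a prefix of $z$. Constants $c$ and $O(\cdot)$ depend only on $\lambda$ and the reference machine unless a subscript says otherwise. We write $C_0$ for a sufficiently large such constant, and set
$$\Gamma:=2^{C/\lambda}(C+2)^2.$$

**Expected error and Bayes risk.** For $X\sim\mu$, define

$$S_T(\mu,\rho):=2\sum_{t\le T}\mathbb E\big(\rho(1\mid X_{<t})-\mu(1\mid X_{<t})\big)^2,\qquad R_T(\mu):=\sum_{t\le T}\mathbb E\min_a\mu(a\mid X_{<t}).$$

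The predictor *learns* $\mu$ if $S_\infty(\mu,\rho)<\infty$. Conditionally on each history, the squared forecast error is at most the expected squared loss. In particular, $S_T\le2\,\mathbb E\,\mathrm{Loss}_T$.

**Description length.** As in Li et al. (2026), $K(\nu)$ is the length of a shortest program that, on every query $(x,r)$, is self-delimiting and approximates $\nu(x)$ within $2^{-r}$. We define $K(f)$ analogously. For finite objects, $K$ is prefix complexity. For an infinite computable sequence $\omega$, $K(\omega)$ is the complexity of the point mass $\delta_\omega$. At each history the admissible models form a finite nonempty set.

Let $P$ be the set of programs that halt self-delimitingly on the query $(\epsilon,1)$. It is prefix-free and computably enumerable (c.e.), and it contains all programs for measures. Let $P_n:=\{p\in P:|p|\le n\}$. A decoder can find the end of a program by running it on a fixed query. Descriptions can therefore be concatenated at cost $O(1)$, and the decoder learns their lengths.

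**Standard facts.** We use the coding theorem and symmetry of information (Li and Vitányi, 2008). With $\phi(n):=n-K(n)$, we also use the following.

- **(F1)** Both $|P_n|$ and $\#\{z:K(z)\le n\}$ are $O(2^{\phi(n)})$. Indeed, $2^{-n}$ times either count is lower semicomputable and has sum at most $2$.
- **(F2)** Let $A_{n,s}$ be uniformly c.e. sets. Whenever $|A_{n,s}|\le c2^{\phi(n)-s}$, its members have complexity at most $n-s+K(s)+O(1)$. To see this, give shortest programs for $n$ and $s$, followed by a rank of $\phi(n)-s+O(1)$ bits.
- **(F3)** $|K(n+i)-K(n)|\le2\log(i+1)+O(1)$ for $i\ge0$.
- **(F4)** (Solomonoff, 1978.) If probability measures satisfy $\xi\ge w\nu$, then $\sum_x\nu(x)\big(\nu(1\mid x)-\xi(1\mid x)\big)^2\le\frac12\ln(1/w)$.

**Shortest interpolants.** Define
$$\kappa(x):=\min\{K(\omega):\omega\text{ is a computable infinite extension of }x\}.$$
This is nondecreasing along every sequence. Fix a minimizer $\omega_x$, let $b(x)$ be its next bit after $x$, and put $\bar b(x):=1-b(x)$.

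Lemma A.4 of Li et al. (2026) states that, with $B=-\log\nu(x)<\infty$,

$$\kappa(x)\le K(\nu)+B+c_{\rm det}\log(B+2)+c_{\rm det}.\tag{1}$$

For $\lambda<1$, put $\gamma:=\min\{1/\lambda,3/2\}>1$. Then (1) gives

$$\kappa(x)\le K(\nu)+\gamma B+O(1),\qquad \lambda\kappa(x)-O(1)\le\mathrm{OPT}_\lambda(x)\le\lambda\kappa(x).\tag{2}$$

In particular, predicting $b(x)$ is valid with slack $O(1)$ when $\lambda<1$.

## 3 Robustness to corruption and the regularization threshold

This section treats the three regimes in turn. Full proofs are in Appendix A.

**Below the threshold: a linear bound.**

**Theorem 3.1** (Under-Regularized MDL Is Competitive)**.** *Let $0<\lambda<1$ and $C\ge0$. For every valid predictor $\rho$, rule $f$, sequence $x$ and horizon $T$,*

$$\mathrm{Loss}_T(\rho,x)\le c\,\Gamma\,(K(f)+1)\,(M_T(f,x)+1).$$

The order in $M_T$ is optimal. Against any predictor, an adversary can force loss $m/4$ in the first $m$ steps and then follow $f$.

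*Proof idea of Theorem 3.1.* An admissible model can disagree substantially with $b(x)$ only if $K(x)$ is close to $\kappa(x)$. The next lemma shows that few such histories share a value of $\kappa$, so each value costs $O(\Gamma)$. One corruption can increase $\kappa$ by an arbitrary amount. However, $\kappa$ takes only $K(f)+O(1)$ *distinct values* between consecutive corruptions.

**Lemma 3.1** (Local Counting)**.** *For every string $y$ and integer $d\ge0$,*
$$\#\{z\succeq y:K(z)\le\kappa(y)+d\}=O\big(2^d(d+2)^2\big).$$

Within an effective family of rules, such as the primitive recursive ones, the ratio is uniform.

**Corollary 3.1.** *Let $0<\lambda<1$, and let $\mathcal F=(f_i)_{i\ge1}$ be a uniformly computable family of rules. Every valid predictor satisfies*
$$\mathrm{Loss}_T(\rho,x)\le c_{\mathcal F}\,\Gamma\,\min_i\big(M_T(f_i,x)+\log(i+1)\big).$$

**At the threshold: a nearly linear bound.**

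**Theorem 3.2** (Robustness of Standard MDL)**.** *Let $\lambda=1$ and $C\ge0$. For every valid predictor $\rho$, rule $f$, sequence $x$ and horizon $T$, with $m=M_T(f,x)$,*
$$\mathrm{Loss}_T(\rho,x)\le c_{f,C}\,(m+1)\log^3(m+2).$$

*Proof idea of Theorem 3.2.* Suppose admissible models incur large loss between two corruptions. Then they often disagree with a Bayes mixture, and (F4) limits how often this happens over all histories. The coding theorem turns this rarity into a short description of the history at the first of the two corruptions. That history, continued by $f$, would beat the supposedly admissible models by more than $C$.

**Above the threshold: no bound.**

**Theorem 3.3** (One Corruption Suffices)**.** *Let $\lambda>1$ and $C\ge C_0$. For every $n$, there are an integer $N$ and a valid predictor whose total loss on $0^N10^\infty$ exceeds $n$.*

The rule $f\equiv0$ makes exactly one mistake on this sequence.

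*Proof idea of Theorem 3.3.* We choose $N$ so that $n+1$ different explanations of the position of the $1$ have optimal scores up to a constant. Each is then modified, at constant cost, to predict another $1$ at its own time.

## 4 Under-regularized MDL overfits in proportion to the Bayes risk

Throughout this section, $0<\lambda<1$. Full proofs are in Appendix B.

**The worst valid predictor.**

**Theorem 4.1** (Tempered Overfitting)**.**

1. *For $\mu\in\mathcal M_U$, every valid predictor has $S_T\le c\,\Gamma\,(K(\mu)+1)(R_T+1)$.*
2. *For every stationary $\mu$, every valid predictor has $\limsup S_T/T\le c\,\Gamma\lim R_T/T$.*
3. *For $C\ge C_0$ and every $\mu$, some valid predictor has $S_{T+1}\ge R_T/4$ for all $T$.*
4. *For $C\ge C_0$ and $\mu=\mathrm{Bern}(p)^\infty$ with $p$ sufficiently small in terms of $C$, some valid predictor has $\liminf S_T/T\ge c^{-1}2^{C/\lambda}(C+2)^{-2}p$.*

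*Consequently, for $C\ge C_0$, all valid predictors learn $\mu\in\mathcal M_U$ if and only if $R_\infty(\mu)<\infty$.*

Part 4 shows that the factor $\Gamma$ is optimal up to a polynomial in $C$.

*Proof idea of Theorem 4.1.* For the upper bounds, compare with a nearly Bayes-optimal rule. For the lower bounds, observe that immediately after the shortest interpolant errs, both deterministic forecasts are admissible.

**The best valid predictor.** Li et al. (2026, Theorem A.1) show that no valid predictor with constant slack learns the fair coin. We now allow a nondecreasing slack $C_t$ at time $t$.

Let $\xi_U:=\sum_{\nu\in\mathcal M_U}2^{-K(\nu)}\nu$. Let $\rho^*$ select an admissible model whose forecast is closest to that of $\xi_U$. This predictor does not depend on the environment.

**Theorem 4.2** (The Slack Threshold)**.** *There is a constant $c$ with the following properties.*

1. *The predictor $\rho^*$ learns $\mu\in\mathcal M_U$ whenever $C_t\ge\lambda\log\log t+\lambda K(\mu)+c$ for all large $t$. In particular, it learns all of $\mathcal M_U$ if $C_t-\lambda\log\log t\to\infty$.*
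2. *If $C_t\le\lambda\log\log t-c$ for infinitely many $t$, no valid predictor learns the fair coin.*

For comparison, making the fair-coin measure itself admissible on typical data takes slack about $(1-\lambda)t$.

*Proof idea of Theorem 4.2.* A memorizing model can be repaired by telling it when to hand over to $\mu$. Its program length determines the handover point up to a deviation that is typically $O(\log t)$. Encoding the deviation takes $\log\log t$ bits. Conversely, fair-coin sequences contain zero runs of length about $\log t$, and a correct model must locate itself within the run.

The same mechanism determines the best error rate at fixed slack.

**Proposition 4.1** (Doubly Exponential Error Rate)**.** *For the fair coin and constant slack $C\ge C_0$,*
$$2^{-c\,2^{C/\lambda}}\ \le\ \inf_{\rho\text{ valid}}\ \limsup_{T\to\infty}\frac{S_T}{T}\ \le\ c\,2^{-2^{C/\lambda}/(c(C+2)^2)}.$$

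## 5 Conclusion

In the universal class, guaranteed learning of stochastic environments requires $\lambda\ge1$. Guaranteed robustness to corruption at every constant slack requires $\lambda\le1$. Below the threshold, overfitting costs a constant multiple of the Bayes risk, and doubly logarithmic slack is enough for a suitable selector to remove it.

Several questions remain open. We do not know whether the logarithmic factors in Theorem 3.2, or the multiplicative dependence on $K(f)$ in Theorem 3.1, are necessary. Theorem 3.3 concerns the worst valid predictor and makes no claim about exact MDL. Theorem 4.2 leaves open whether one additive constant can serve all environments. As elsewhere in this theory, the results concern idealized selectors and do not provide algorithms.

## A Proofs for robustness to corruption and the regularization threshold

### A.1 Proof of Lemma 3.1, Theorem 3.1 and Corollary 3.1

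*Proof of Lemma 3.1.* Fix $n\ge0$ and $s\ge1$, and enumerate $D:=\{z:K(z)\le n\}$. At each stage, the *count* of a string is the number of its extensions enumerated so far, including itself.

Maintain a finite prefix-closed set $\mathcal T$, initially empty. Whenever some $w\notin\mathcal T$ has count at least $2^s$, choose a longest $v\succeq w$ with count at least $2^{s-1}$. Output $v$ and add all its prefixes to $\mathcal T$. Each output becomes a leaf of $\mathcal T$, and there are two cases.

- *The output extends no existing leaf.* Then the number of leaves grows by one. This number never decreases, and the leaves are incomparable strings of count at least $2^{s-1}$. So this case occurs at most $|D|/2^{s-1}$ times.
- *The output extends a leaf $u$.* Then $w$ properly extends $u$, because $w\notin\mathcal T$. When $u$ was output, its maximality forced the count of $w$ to be below $2^{s-1}$. Thus more than $2^{s-1}$ extensions of $u$ were enumerated while $u$ was a leaf. A string extends at most one leaf at the moment it is enumerated. So this case also occurs at most $|D|/2^{s-1}$ times.

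By (F1) and (F2), each output has complexity at most $n-s+2\log s+O(1)$.

If $y$ has at least $2^s$ extensions in $D$, it eventually enters $\mathcal T$ and is a prefix of some output $v$. Considering $v0^\infty$ gives $\kappa(y)\le n-s+2\log s+O(1)$. For $n=\kappa(y)+d$, this reads $s-2\log s\le d+O(1)$. Hence $2^s=O(2^d(d+2)^2)$, which proves the lemma. $\square$

The next lemma identifies the cost of contradicting the shortest interpolant.

**Lemma A.1** (Branching)**.** *For every $x$, $\ \kappa(x\bar b(x))=\max\{\kappa(x0),\kappa(x1)\}=K(x)+O(1)$.*

*Proof.* The first equality holds because $\kappa(xb(x))=\kappa(x)$. The sequences $x0^\infty$ and $x1^\infty$ show that the maximum is at most $K(x)+O(1)$.

Conversely, let each $p\in P_n$ trace a finite or infinite path from the root. At $y$, it is asked for the value of $y0$ with precision $1/4$. The path moves to $y0$ if the answer exceeds $1/2$, and to $y1$ otherwise. A program for $\delta_\omega$ traces $\omega$.

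The union of these paths has at most $|P_n|$ nodes with two children, and these nodes are c.e. uniformly in $n$. If $\kappa(x0),\kappa(x1)\le n$, then $x$ is such a node. By (F1) and (F2), $K(x)\le n+O(1)$. $\square$

Define the *margin* $g(x):=K(x)-\kappa(x)$.

**Lemma A.2** (Large Margins Force the Forecast)**.** *Let $\lambda<1$. If $\nu$ is $C$-admissible at $x$, then*
$$\nu(\bar b(x)\mid x)^2=O\big(2^{-\frac43(g(x)-C/\lambda)}\big).$$

*Proof.* Put $q=\nu(\bar b(x)\mid x)$ and $B=-\log\nu(x)$. We may assume $q>0$. Admissibility and (2) give $K(\nu)+B/\lambda\le\kappa(x)+C/\lambda$. Apply Lemma A.1, and then (2) at $x\bar b(x)$:

$$K(x)\le K(\nu)+\gamma\Big(B+\log\frac1q\Big)+O(1)\le\kappa(x)+\frac C\lambda+\frac32\log\frac1q+O(1).$$

Rearranging proves the claim. $\square$

**Lemma A.3** (Loss per Complexity Value)**.** *Let $\lambda<1$. Along any sequence and for any $l$, a valid predictor incurs total loss $O(\Gamma)$ at the times $t$ with $\kappa(x_{<t})=l$.*

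*Proof.* Apply Lemma 3.1 to the first such history. For each integer $d\ge0$, only $O(2^d(d+2)^2)$ of these histories have margin at most $d$.

When $x_t=b(x_{<t})$, the loss is the quantity bounded in Lemma A.2. These times therefore contribute at most

$$O(\Gamma)+\sum_{d>C/\lambda}O\Big(2^d(d+2)^2\,2^{-\frac43(d-C/\lambda)}\Big)=O(\Gamma).$$

When $x_t\ne b(x_{<t})$, either $\kappa$ increases or both children of $x_{<t}$ have $\kappa=l$. The former happens at most once. In the latter case, Lemma A.1 gives margin $O(1)$, so there are $O(1)$ such times. Each costs at most $1$. $\square$

*Proof of Theorem 3.1.* Cut the list of histories $x_{<1},\dots,x_{<T}$ at each mistake of $f$. This gives at most $M_T(f,x)+1$ blocks. Within a block, each history extends the previous one by the prediction of $f$.

Suppose $\kappa$ is not constant on a block, and let $z$ be the first history in the block at which it increases. The last bit of $z$ contradicts the shortest interpolant of its parent. Lemma A.1 therefore gives $K(z)\le\kappa(z)+O(1)$.

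The sequence that starts with $z$ and then follows $f$ has complexity at most $\kappa(z)+K(f)+O(1)$. It extends every later history in the block. Thus $\kappa$ takes at most $K(f)+O(1)$ values on the block, and Lemma A.3 completes the proof. $\square$

*Proof of Corollary 3.1.* We use weighted majority (Littlestone and Warmuth, 1994). Give $f_i$ initial weight $i^{-2}$, and halve it after each of its mistakes. Let $F$ predict a bit supported by at least a third of the current weight. Such a bit is computable, because the tails of the weight series are effectively bounded.

Each mistake of $F$ multiplies the total weight by at most $5/6$. The total is initially below $2$ and ends at no less than $i^{-2}2^{-M_T(f_i,x)}$. Hence $M_T(F,x)=O(M_T(f_i,x)+\log(i+1))$. Apply Theorem 3.1 to $F$. $\square$

### A.2 Proof of Theorem 3.2

Fix $f$, and write $h_\nu(x):=\nu(1-f(x)\mid x)$.

*Step 1: Complete partial programs to measures.* Run $p\in P$ on all queries in a fixed order. Accept its answers as long as some probability measure is compatible with all of them. This is a decidable question of rational linear feasibility. The compatible measures form nested nonempty compact sets, so we may choose $\nu_p$ in their intersection. If $p$ computes $\nu$, then $\nu_p=\nu$.

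For positive rationals $\theta,\eta$, call $(p,x,\theta,\eta)$ *certified* if, at some stage, every compatible measure $\nu$ satisfies

$$2^{-|p|}\nu(x)>\theta,\qquad \nu\big(x\,(1-f(x))\big)>\eta\,\nu(x).$$

These conditions are linear, so certification is c.e. Certified inequalities hold for $\nu_p$. If $p$ computes a measure that satisfies the inequalities, they are eventually certified.

Put $\xi:=\sum_{p\in P}2^{-|p|}\nu_p$. This measure has mass at most $1$ and is used only in the analysis.

*Step 2: Define an enumerable weight.* Fix an integer $d\ge4$. Let $Z$ consist of $\epsilon$ and all strings on which $f$ makes fewer than $2^d$ mistakes, including one at the last bit. It is a union of $2^d$ prefix-free sets, so $\sum_{z\in Z}\xi(z)\le2^d$.

For $z\in Z$, let $\omega^z$ start with $z$ and then follow $f$. Let $\mathrm{Run}(z)$ be the set of prefixes of $\omega^z$ that extend $z$. Different runs are disjoint.

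A *witness* for $(z,\theta)$ is a finite set $W\subseteq\mathrm{Run}(z)$ with certified tuples $(p_x,x,\theta,\eta_x)$, $x\in W$, such that $\sum_{x\in W}\eta_x^2>d^3$. Let $\pi(z)$ be the supremum of the $\theta$ that have a witness, or $0$ if there are none. It is lower semicomputable uniformly in $d$.

*Step 3: Bound the total weight.* Define

$$\Delta(x):=\sum_{p\in P}2^{-|p|}\nu_p(x)\,\mathbf 1\{2^{-|p|}\nu_p(x)>4^{-d}\xi(x)\}\,\big(h_{\nu_p}(x)-h_\xi(x)\big)^2.$$

For fixed $p$, stop at a first history $y$ where the indicator holds, as in Lemma A.3 of Li et al. (2026). The continuation measures satisfy $\xi(\cdot\mid y)\ge4^{-d}\nu_p(\cdot\mid y)$. By (F4), the extensions of $y$ contribute at most $2^{-|p|}\nu_p(y)\,d$. Summing over these incomparable $y$, and then over $p$, gives $\sum_x\Delta(x)\le d$.

Now take a witness with $\theta>4^{-d}\xi(z)$. Every $x\in W$ satisfies
$$\xi(x)\ge2^{-|p_x|}\nu_{p_x}(x)>\theta>4^{-d}\xi(z)\ge4^{-d}\xi(x).$$
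For the longest $x\in W$, the ratio $\xi(x)/\xi(z)$ is the product of $1-h_\xi$ over the earlier members of the run. Hence $\sum_{x\in W}h_\xi(x)\le\ln4^d+1\le3d$, and

$$d^3<\sum_{x\in W}h_{\nu_{p_x}}(x)^2\le2\sum_{x\in W}\big(h_{\nu_{p_x}}(x)-h_\xi(x)\big)^2+6d.$$

Since $6d\le d^3/2$, it follows that $\sum_{x\in\mathrm{Run}(z)}\Delta(x)\ge\theta d^3/4$. Consequently,

$$\sum_{z\in Z}\pi(z)\le4^{-d}\sum_{z\in Z}\xi(z)+\frac4{d^3}\sum_x\Delta(x)\le2^{-d}+\frac4{d^2}\le\frac5{d^2}.$$

*Step 4: Apply the coding theorem.* Whenever $\pi(z)>0$, Step 3 gives $K(z\mid d)\le-\log\pi(z)-2\log d+O_f(1)$. Since $K(d)\le\frac32\log d+O(1)$,

$$K(\omega^z)\le-\log\pi(z)-\tfrac12\log d+O_f(1).\tag{3}$$

Suppose a valid predictor has $\sum_{x\in\mathrm{Run}(z)}h_\rho(x)^2>d^3$. By comparison with $\delta_{\omega^z}$, each model it selects on the run satisfies $2^{-K(\nu)}\nu(x)\ge2^{-C-K(\omega^z)}$. Shortest programs for finitely many of these models provide a witness for every smaller positive rational $\theta$. Thus $\pi(z)\ge2^{-C-K(\omega^z)}$, and (3) gives $\frac12\log d\le C+O_f(1)$. This is impossible for $d\ge d_0$, where $d_0\ge4$ depends only on $f$ and $C$.

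Finally, take $d=\max\{d_0,\lceil\log(m+1)\rceil\}$. The first $T$ histories lie in at most $m+1$ runs starting in $Z$. The loss is $h_\rho^2$ when $f$ is correct and at most $1$ otherwise. Therefore $\mathrm{Loss}_T\le m+(m+1)d^3$. $\square$

### A.3 Proof of Theorem 3.3

Computably assign disjoint intervals $[J,J+n]$ of positive integers to all pairs $(n,\lambda')$ with $n\ge1$ and $\lambda'>1$ rational. Any member of an interval then determines $n$, $\lambda'$ and $J$.

Fix $n$ and a rational $\lambda'\in[\lambda,\lambda+1/n]$. Put $H:=J+n$ and $a_i:=\lceil\lambda'(H-i)\rceil$ for $0\le i\le H$.

*Step 1: Delete positions that have a good explanation.* Start with all positions $N<2^{H+a_0+3}$. In parallel over $p\in P_H$, with $i=|p|$, ask $p$ for its values on all the strings $0^N1$ with precision $2^{-a_i-1}$. If all answers arrive, let $B_p$ be the set of positions whose answer is at least $2^{-a_i}$. If $|B_p|\le2^{a_i+1}$, delete $B_p$ in a single step.

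At most $2^{H+a_0+1}$ positions are ever deleted. Let $N^*$ be the least position that is never deleted.

A program of length $i\le H$ for a measure $\nu$ passes the size test, since the strings $0^N1$ are incomparable. Hence $\nu(0^{N^*}1)<2^{1-a_i}$. Models of complexity above $H$ have score above $\lambda H$. It follows that

$$\mathrm{OPT}_\lambda(x)\ge\lambda H-1\qquad\text{for every }x\succeq0^{N^*}1.\tag{4}$$

*Step 2: Construct an explanation at each complexity.* For $j\in[J,H]$, maintain a set $G_j$, initially the first $2^{a_j}$ positions. Whenever all its elements have been deleted, replace it by the first $2^{a_j}$ remaining positions.

The final version of $G_j$ contains a position that is never deleted. It was an initial segment of the remaining positions when it was created, so it contains $N^*$.

At most $|P_j|$ versions lose an element to a program of length at most $j$. The other discarded versions are disjoint and consist of positions deleted by longer programs. By (F1) and (F3), the number of versions is at most

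$$1+|P_j|+\sum_{i=j+1}^H|P_i|\,2^{a_i+1-a_j}\le O(2^{\phi(j)})\Big(1+\sum_{r\ge1}(r+1)^2\,2^{-(\lambda-1)r}\Big)=O(2^{\phi(j)}).$$

The series converges because $\lambda>1$. The versions can be enumerated from $j$ alone, so (F2) gives $K(j,G_j)\le j+O(1)$ for the final version. The constant is independent of $n$.

*Step 3: Make each explanation err.* Let $\nu_j$ be uniform on the sequences $0^N10^{j-J}1^\infty$ with $N\in G_j$. Then $K(\nu_j)\le j+O(1)$. At $x=0^{N^*}10^{j-J}$,

$$L_\lambda(\nu_j;x)\le\lambda j+\lambda'(H-j)+O(1)\le\lambda H+O(1),$$

where we used $(\lambda'-\lambda)(H-j)\le1$. By (4), $\nu_j$ is $C_0$-admissible at $x$, and it predicts $1$ with certainty there.

Select these models at these $n+1$ histories, and an exact minimizer elsewhere. The loss on $0^{N^*}10^\infty$ is at least $n+1$. $\square$

## B Proofs for under-regularized MDL: Bayes risk and the slack threshold

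### B.1 Proof of Theorem 4.1

*Part 1.* Let $f(x)$ approximate $\mu(x0)$ and $\mu(x1)$ within $4^{-|x|}/2$ and choose the bit with the larger approximation. Then $K(f)\le K(\mu)+O(1)$, and

$$\mathbb E\,M_T(f,X)\le R_T+\sum_x4^{-|x|}=R_T+2.$$

Take expectations in Theorem 3.1.

*Part 2.* Put $r_j:=\mathbb E\min_a\mu(a\mid X_{1:j})$. By stationarity, $r_j$ is the error probability, at every time $t>j$, of the best lookup table on the last $j$ bits. Thus $r_j$ is nonincreasing, and $\lim R_T/T=\inf_jr_j$.

Apply Corollary 3.1 to the family of all finite lookup tables, which does not depend on $\mu$. This gives $\limsup S_T/T\le c\,\Gamma r_j$ for each $j$.

*Part 3.* Let $a(x)$ be a least likely next bit under $\mu$. Call $x$ *exposed* if some admissible model predicts $a(x)$ with certainty. Select such a model whenever possible, and an exact minimizer otherwise. Each exposed history contributes error at least $1/2$.

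If $b(x)=a(x)$, then $x$ is exposed by (2). Otherwise, put $z=xa(x)=x\bar b(x)$. By Lemma A.1, both $z0^\infty$ and $z1^\infty$ have complexity at most $\kappa(z)+O(1)$, so $z$ is exposed.

Thus $X_t=a(X_{<t})$ implies that $X_{<t}$ or $X_{<t+1}$ is exposed. Summing probabilities gives $R_T\le4S_{T+1}$.

*Part 4.* Use the predictor from Part 3. Put $k:=\lfloor c^{-1}2^{C/\lambda}(C+2)^{-2}\rfloor$, with $c$ large and then $C_0$ large enough that $k\ge1$. Let $p<1/(2k)$, so that $a(x)=1$.

If $b(x)=1$, then $x$ is exposed. If $b(x)=0$, Lemma A.1 gives
$$K(x10^r1^\infty)\le\kappa(x10^r)+K(r)+O(1).$$
Since $K(r)\le\log(r+1)+2\log\log(r+2)+O(1)$, the history $x10^r$ is exposed for every $r<k$. Given $x$, each of these histories has probability at least $p/2$. Different pairs $(x,r)$ give different histories.

One of the two cases occurs at least $T/2$ times in expectation by time $T$. Either way, $S_{T+k}\ge Tkp/8$. $\square$

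### B.2 Proof of Theorem 4.2 and Proposition 4.1

We first combine the zero-run argument of Li et al. (2026, Theorem A.1) with Lemma A.2, which supplies the sharp exponent $C/\lambda$.

**Lemma B.1.** *Let $\mu$ be the fair coin and $k:=\lceil c\,2^{C/\lambda}\rceil$, with $c$ sufficiently large. A predictor with slack at most $C$ up to time $T$ has $S_T\ge\frac18(T-k)2^{-k}$.*

*Proof.* Call $x$ *forced* if every $C$-admissible model gives $\bar b(x)$ probability at most $1/4$. A forced history contributes error at least $1/8$. By Lemma A.2, an unforced history has margin at most $C/\lambda+O(1)$.

Let $y$ end in $1$, and suppose $y0^r$ is unforced. The string $y0^r$ determines $(y,r)$, and $\kappa(y0^r)\le K(y)+O(1)$. Hence $K(y,r)\le K(y)+C/\lambda+O(1)$. Symmetry of information gives
$$K(r\mid y,K(y))\le C/\lambda+O(1).$$
Fewer than $k$ integers satisfy this, so some $y0^r$ with $0\le r<k$ is forced.

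For each $1\le n\le T-k$, the event $X_{n:n+k-1}=10^{k-1}$ has probability $2^{-k}$. It produces a forced history of length below $T$ whose last $1$ is at position $n$. These histories are distinct for distinct $n$. $\square$

*Proof of Theorem 4.2.* For Part 2, apply Lemma B.1 with $C=C_T$. For a sufficiently large constant in the theorem, $k\le\frac12\log T+1$ for infinitely many $T$. At those times $S_T=\Omega(\sqrt T)$. We now prove Part 1.

*Step 1: Reduce to a predictor that depends on $\mu$.* For any valid $\rho$, the choice of $\rho^*$ implies that the forecasts satisfy
$$|\rho^*-\mu|\le|\rho-\mu|+2|\xi_U-\mu|.$$
By (F4), $S_\infty(\mu,\rho^*)\le2S_\infty(\mu,\rho)+8K(\mu)\ln2$. It therefore suffices to construct one valid predictor that learns $\mu$.

*Step 2: Repair the interpolant.* For $\mu(x)>0$, define the *level* $j$ of $x$ by $2^{-j-1}<\mu(x)\le2^{-j}$. Suppose we are given $j$ and programs for $\omega_x$ and $\mu$. Scan the prefixes $y$ of $\omega_x$, approximating $\mu(y)$ within $2^{-j}$. Stop at the first approximation that is at most $2\cdot2^{-j}$.

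Then $y\preceq x$ and $0<\mu(y)\le3\cdot2^{-j}$. The measure $\nu$ obtained by conditioning $\mu$ on the prefix $y$ is computable from these data. It satisfies $\nu(x)\ge1/6$ and $\nu(\cdot\mid x)=\mu(\cdot\mid x)$.

*Step 3: Encode the level.* Put $A:=c_{\rm det}+4$. By (1), there is $j_0=j_0(\mu)$ such that every history of level $j\ge j_0$ satisfies $\kappa(x)\le j+A\log j$ and $A\log j\le j/2$. Call $x$ *typical* if $j\ge j_0$ and $\kappa(x)\ge j-A\log j$.

For a typical history $x=x_{<t}$, put $l=\kappa(x)$. Then $|j-l|\le A\log(2l)$. The decoder learns $l$ by reading a shortest program for $\omega_x$. It can then read $j-l$ from a fixed-length field of $\log\log(2l)+O(1)$ bits. Since $l\le2t+O(1)$, for $t\ge4$ we obtain

$$K(\nu)\le\kappa(x)+K(\mu)+\log\log t+O(1).$$

By (2), $\nu$ is $C_t$-admissible for all large $t$, provided $c$ is large enough.

For large $t$, let $\rho$ select $\nu$ at typical histories and $\delta_{\omega_x}$ at all others. At the finitely many earlier times, let it select an exact minimizer. This predictor is valid, and for large $t$ it has zero error at typical histories.

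*Step 4: Bound the remaining error.* By (1), $\kappa$ is bounded on histories of level below $j_0$. By Lemma A.3, predicting $b$ at these histories has bounded total loss.

Fix $j\ge j_0$. An atypical history of level $j$ lies on a sequence $\omega$ with $K(\omega)<j-4\log j$. By Kraft's inequality, there are at most $2^jj^{-4}$ such sequences. For each one, the cylinders of its level-$j$ prefixes are nested, so their union has probability at most $2^{-j}$. An atypical history of level $j$ is therefore visited with probability at most $j^{-4}$.

All these histories have $\kappa<j$. Lemma A.3, applied to the predictor $b$ with slack $O(1)$, bounds their total loss by $O(j)$ along any sequence. Their contribution to the expected error is thus $O(j^{-3})$, which is summable over $j$. $\square$

*Proof of Proposition 4.1.* The lower bound follows from Lemma B.1. For the upper bound, let $x$ be a uniformly random string of length $n$, and put $l=\kappa(x)$.

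We first show that $\phi(l)\le n+O(1)$. Let $l_n$ be the least integer with $\phi(l_n)\ge n$. By (F3), $\phi(l_n)\le n+O(1)$. A shortest program for $l_n$, followed by $x$ padded to $\phi(l_n)$ bits, describes an extension of $x$. Thus $l\le l_n+O(1)$, and (F3) gives the claim.

Next, fix $D\ge2$. If $\phi(l)\le n-D$, then $l\le l'$, where $l'$ is the largest integer with $\phi(l')\le n-D$. By (F1), this has probability at most $|P_{l'}|\,2^{-n}=O(2^{-D})$.

Outside this event, describe $x$ by three items:

- a shortest program for $l$;
- the rank, in the enumeration of $P_l$, of a shortest program for $\omega_x$, written in $\phi(l)+O(1)$ bits;
- the integer $n-\phi(l)$, which lies between $-O(1)$ and $D$.

This gives $K(x)\le l+\log D+2\log\log D+O(1)$.

Take $D=\lfloor c^{-1}2^{C/\lambda}(C+2)^{-2}\rfloor$, with $c$ large and $C_0$ large enough that $D\ge2$. By (2), the model that outputs $x$ and then tosses a fair coin is admissible outside the event above. Select it whenever it is admissible, and an exact minimizer otherwise. The expected error at every step is $O(2^{-D})$. $\square$
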